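# Partial Noise Monotonicity: An Exact Identifiability Analysis of Agent-Specific Effects in Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The counterfactual agent-specific effect (cf-ASE) describes how much an action matters because of the responses it provokes in selected agents. Triantafyllou et al. (2024) proved that it is identifiable if every variable is monotonic in its noise for a given total ordering. We replace this sufficient condition by a necessary and sufficient one. Our criterion allows arbitrary partial orderings, including empty ones, and requires no positivity assumption. A deterministic polynomial-time algorithm checks it and returns either the exact effect or two admissible models that disagree. The same holds for any counterfactual query over a bounded number of worlds on an unconfounded graph of bounded treewidth. In contrast, we show that it is NP-hard to distinguish nearly coinciding sharp bounds on cf-ASE from trivial ones.

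## 1. Introduction

When several decision makers share control of a process, judging one decision requires knowing how the others would have reacted to an alternative. Consider an AI system and a clinician who jointly treat a sepsis patient. A different recommendation might have saved the patient only because the clinician would then have acted differently. Triantafyllou et al. (2024), henceforth TSMR, introduced cf-ASE to isolate such contributions.

Data alone do not determine this effect in general. The main identification result of TSMR, their Theorem 4.3, assumes *noise monotonicity*: the values of every variable are totally ordered, and a larger noise never produces a smaller value. Their experiments show that the choice of ordering can change the answer substantially.

An analyst will rarely know such an ordering in full. A critical patient is worse off than a stable one, but there may be no reason to rank hypotension against hypoxia. We determine exactly when the comparisons that the analyst can defend are enough.

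**Partial Noise Monotonicity.** (Section 3) We formulate an assumption indexed by partial orders. Total orders give the assumption of TSMR, and empty orders impose nothing.

**Identifiability.** (Section 4) We characterize identifiability for every family of partial orders, every distribution and every trajectory. Theorem 4.3 of TSMR is a case in which our criterion holds vacuously.

**Algorithm.** (Section 5) We decide the criterion in polynomial time. We can also reduce any sufficient family of comparisons to a minimal one.

**Connections.** (Section 6) Approximating sharp bounds is NP-hard. Deciding whether all total orderings give the same effect is coNP-complete.

### 1.1. Related Work

The closest work is TSMR, whose assumption is retained in the decomposition of Triantafyllou et al. (2025). Related results concern invertible mechanisms (Lu et al., 2020; Nasr-Esfahany et al., 2023; Tan et al., 2026), or monotonicity in the parents rather than the noise (Maiti et al., 2025; Hashimoto et al., 2026).

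The complete algorithms of Shpitser & Pearl (2008) and Correa et al. (2021) decide identifiability from the graph, for all distributions at once. They do not use orderings or the actual probabilities. For a single treatment-induced confounder, Tchetgen Tchetgen & VanderWeele (2014) obtain identification from monotonicity or from absence of interaction. Our second-order test is in the spirit of the latter condition.

For a given distribution, one can test identifiability by comparing sharp bounds (Zhang et al., 2022; Duarte et al., 2024). These programs have exponential size in general, and Zaffalon et al. (2024) prove NP-hardness of a related exact bounding problem. Sharp bounds are known for one counterfactual transition of an MDP (Lally et al., 2026) and for one stage of recanting witnesses (Levis & Bonvini, 2026). The effect studied here couples two counterfactual trajectories with the factual one at every step. We know of no earlier complete polynomial-time test for it, even with empty orders.

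We borrow several tools:

- response types (Balke & Pearl, 1994);
- moves that preserve marginals (Diaconis & Sturmfels, 1998);
- adjacent exchanges in linear extensions (see Karzanov & Khachiyan, 1991);
- testing an identity through a sum of squares on a doubled system (Cortes et al., 2007).

The analogy between potential outcomes and Bell-type games, used in Section 6, is also known (Robins et al., 2015).

## 2. Framework and Preliminaries

### 2.1. Structural Causal Models

Fix a directed acyclic graph on variables $\mathbf V$. Each variable $Z$ has a finite domain $D_Z$ and a set $C_Z$ of parent configurations, which we call **rows**. A structural causal model (SCM) sets $Z=f^Z(Pa(Z),U^Z)$. As in TSMR, the noises are real-valued and mutually independent.

A **type** of $Z$ is a map $r:C_Z\to D_Z$. The **response law** $\mu_Z$ is the distribution of the random type $f^Z(\cdot,U^Z)$.

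**Data.** For certain **known** rows $c$, we are given the distribution $p_Z(\cdot\mid c)$ of $f^Z(c,U^Z)$. Every row of positive observational probability is required to be known. If no other row is known, the data are equivalent to $P(\mathbf V)$. With access to a simulator and the policies, all rows are known.

### 2.2. Multi-Agent Markov Decision Processes

A multi-agent Markov decision process (MMDP) has states $S_0,\dots,S_h$ and actions $A_{j,s}$, for agents $j\le n$ and times $s<h$. The parent of $A_{j,s}$ is $S_s$. The parents of $S_{s+1}$ are $S_s$ and all actions at time $s$. We write $\mathcal S$ for the state space and $\mathcal A$ for the joint action space. Policies and transitions may depend on time.

Fix a trajectory $\tau$ with $P(\tau)>0$ and an alternative value $a$ of $A_{i,t}$. Fix also a nonempty set $\mathbf N$ of effect agents and an outcome $Y=S_{t_Y}$ with $t_Y>t$. Consider three worlds with the same noise.

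1. World 1 has no intervention.
2. World 2 has the intervention $do(A_{i,t}:=a)$.
3. In world 3, $A_{i,t}$ is set to $\tau(A_{i,t})$. After time $t$, agents in $\mathbf N$ copy their actions from world 2, and the others take their actions in $\tau$.

With superscripts denoting worlds, the definition of TSMR reads

$$\text{cf-ASE}=\frac{P(\mathbf V^1=\tau,\;Y^3=y)}{P(\tau)}-\mathbb 1[\tau(Y)=y].\tag{1}$$

### 2.3. Counterfactual Queries

More generally, take $k$ worlds sharing their noise. In each world, each variable is set to a constant, copied from an earlier world, or computed by its mechanism. In the last case, each parent is read from a specified world, either the current one or an earlier one. A **$k$-world query** is

$$Q=\mathbb E\prod_{Z\in\mathbf V}\psi_Z(Z^1,\dots,Z^k),$$

for given real functions $\psi_Z$. The numerator in (1) is a 3-world query, and the data fix the rest of (1). Interventional agent-specific effects and path-specific effects also need at most three worlds.

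Conditioning on the independent types shows that $Q=Q(\mu)$ is multilinear in $\mu=(\mu_Z)_Z$. We extend it multilinearly to signed measures on types.

## 3. Formalizing Partial Noise Monotonicity

Give each row $c$ of each variable $Z$ a strict partial order $\prec_c$ on $D_Z$. Different rows may have different orders. We omit $Z$ from the notation when it is fixed.

**Definition 3.1 (Partial Noise Monotonicity).** A variable is *partially noise-monotonic* if there are no row $c$ and noise values $u_1<u_2$ with
$$f(c,u_2)\prec_c f(c,u_1).$$
Here noise values range over a set of probability one. An SCM is **admissible** if it matches the data and all its variables are partially noise-monotonic. A query is **identifiable** if it has the same value in all admissible SCMs.

An admissible SCM always exists. Take noise uniform on $[0,1)$. In each known row, use the quantile function for a chosen linear extension of $\prec_c$, as in Lemma 4.5 of TSMR. In each unknown row, use a constant. We call this the **reference model**. We write $q(u)$ for its type at noise $u$, and $\mu^0$ for its response laws.

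A **free pair** of a known row consists of two distinct, incomparable values of positive probability.

**Definition 3.2 (Windows).** Let $c$ be known, and let $B$ be a free pair or a single value of positive probability. Put
$$L=\{w:w\prec_c b\text{ for some }b\in B\},\qquad H=\{w:b\prec_c w\text{ for some }b\in B\}.$$
The *window* of $B$ is the open interval
$$W_c(B)=\big(p(L\mid c),\;1-p(H\mid c)\big).$$
A value of probability zero has an empty window. Every value in an unknown row has window $(0,1)$.

Note that $W_c(z,z')\subseteq W_c(z)\cap W_c(z')$.

For each variable, cut $(0,1)$ at all window endpoints and all jumps of $q$. The resulting open intervals are **cells**, and their midpoints are **levels**. A type $r$ is **feasible at $u$** if $u\in W_c(r(c))$ for every row $c$. In particular, $q(u)$ is feasible at each level $u$.

Let $\delta_r$ be the point mass at $r$, and let $r[c\mapsto z]$ be $r$ with its value in row $c$ replaced by $z$. Define a linear operator by
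$$\partial_c^{z,z'}\delta_r=\delta_{r[c\mapsto z]}-\delta_{r[c\mapsto z']}.$$

**Definition 3.3 (Moves).** The *moves* of a variable are the following signed measures.

- **(M0)** $\partial_c^{z,z'}\delta_r$, where $c$ is unknown, $z\ne z'$, and $r$ is feasible at a level $u$.
- **(M1)** $\partial_c^{z,z'}(\delta_{q(u)}-\delta_{q(v)})$, where $\{z,z'\}$ is a free pair of $c$ and $u\ne v$ are levels in its window.
- **(M2)** $\partial_c^{z,z'}\partial_{c'}^{w,w'}\delta_r$, where the two pairs are free in distinct rows $c,c'$, and $r$ is feasible at a level $u\in W_c(z,z')\cap W_{c'}(w,w')$.

A move is **$k$-sparse** if it has form (M1), or if $r$ differs from $q(u)$ in at most $k$ rows.

The three kinds test whether an unknown row matters, whether it matters where two unranked values lie on the noise axis, and whether two such ambiguities interact.

## 4. Identifiability Results

Let $\mathcal B_Z$ be the list consisting of $\mu_Z^0$ and the $k$-sparse moves of $Z$. Our main result is the following.

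**Theorem 4.1.** *For any graph, data, partial orders and $k$-world query $Q$, the following are equivalent.*

*(a) $Q$ is identifiable.*

*(b) $Q(\nu)=0$ for every $\nu\in\prod_Z\mathcal B_Z$ that contains at least one move.*

*(c) The following identity holds:*
$$\sum_{\nu\in\prod_Z\mathcal B_Z}Q(\nu)^2=Q(\mu^0)^2.\tag{2}$$

*In that case $Q=Q(\mu^0)$. In particular, cf-ASE is identifiable if and only if (2) holds for the numerator of (1).*

If all rows are known and all orders are total, there are no moves. This recovers Theorem 4.3 of TSMR. Section 5 shows how to evaluate the exponentially long sum in (2) efficiently.

The main step is an exact description of the directions in which a response law can vary.

**Lemma 4.2.** *The affine hull of the admissible response laws of $Z$ is*
$$\mu_Z^0+\operatorname{span}\{\text{moves of }Z\}.$$
*Each move is a positive multiple of the difference of two explicitly constructed admissible laws.*

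The lemma also gives a condition that can be checked by inspecting windows.

**Corollary 4.3.** *Suppose all rows are known. Let $c^*$ and $z^*$ be the row and value of $Z$ in $\tau$. The conditional law of the type of $Z$ given $\tau$ is identifiable if and only if each free pair $\{z,z'\}$, in each row $c$, satisfies one of the following.*

*(i) $c\ne c^*$ and $W_c(z,z')\cap W_{c^*}(z^*)=\emptyset$.*

*(ii) $c=c^*$ and $z^*\notin\{z,z'\}$.*

*(iii) In each other row, only one value has a window meeting $W_c(z,z')$.*

*If this holds for every variable, all counterfactual probabilities conditional on $\tau$ are identifiable.*

For example, start from the total orders assumed by TSMR. In each row, delete all comparisons among the values whose quantile intervals lie to the left of the factual quantile interval. Do the same on the right. By (i) and (ii), cf-ASE remains identifiable and keeps its value.

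The next result gives the weakest ordering assumption that works for all positive distributions. It shows why a substantial relaxation has to use the probabilities.

**Proposition 4.4.** *Fix domains with at least two values each, orders that do not depend on the row, and an effect (1) with $a\ne\tau(A_{i,t})$ and $t_Y\ge t+2$. The effect is identifiable for all strictly positive, possibly time-dependent, policies and transitions if and only if both conditions below hold.*

1. *The order is total for every $S_s$ with $t<s<t_Y$, every $A_{j,s}$ with $t<s<t_Y-1$, and every $A_{j,t_Y-1}$ with $j\in\mathbf N$.*
2. *Each of $y$ and $\tau(Y)$ is comparable with every other value of $Y$.*

## 5. Algorithm

Let $x$ assign values to all variables in all $k$ worlds. Let $\chi_Z(r,x)$ indicate that $x$ satisfies the $k$ equations for $Z$ when $Z$ has type $r$. For a signed measure $\nu$ on types, define the table
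$$\Phi_Z(\nu)(x)=\psi_Z(x)\sum_r\nu(r)\chi_Z(r,x).$$
It involves only the coordinates of $x$ belonging to $Z$ and its parents. For fixed types the equations have exactly one solution, so
$$Q(\nu)=\sum_x\prod_Z\Phi_Z(\nu_Z)(x).\tag{3}$$

**Algorithm 1** (Decides identifiability of $Q$)

1. List the windows, levels and $k$-sparse moves of each variable.
2. Form $H_Z(x,x')=\sum_{\nu\in\mathcal B_Z}\Phi_Z(\nu)(x)\,\Phi_Z(\nu)(x')$.
3. Compute $Q_0=Q(\mu^0)$ and $\Lambda=\sum_{x,x'}\prod_ZH_Z(x,x')$ by variable elimination.
4. If $\Lambda=Q_0^2$, return $Q_0$. Otherwise report non-identifiability.

**Theorem 5.1.** *Let the data and the functions $\psi_Z$ be rational. Suppose we are given a tree decomposition in which each variable shares a bag with all its parents, and each bag has at most $K$ joint values. Algorithm 1 is correct and runs in time polynomial in $K^k$ and the input length. If $Q$ is not identifiable, two admissible SCMs with different values of $Q$ can be constructed within the same bound.*

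*For cf-ASE, the time is polynomial in $|\mathcal S|$, $|\mathcal A|$, $n$, $h$ and the bit length of the data.*

**Corollary 5.2.** *Given orders that identify $Q$, one can find, within the same bound, suborders that identify the same value and are minimal under inclusion with this property.*

## 6. Connection to Bounds and Unknown Orderings

One might try to decide identifiability by computing the smallest and largest possible effect. That problem is much harder.

**Proposition 6.1.** *Let all rows be known and all orders empty. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish whether the set of admissible values of cf-ASE equals $[0,1]$ or is contained in $[0,\varepsilon]$. This holds at horizon four.*

Another option is to assume that each variable is noise-monotonic for some unspecified total ordering, common to its rows.

**Proposition 6.2.** *Let all rows be known. Deciding whether cf-ASE has the same value under all choices of total orderings is coNP-complete. This holds at horizon two.*

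## 7. Worked Example

From a fixed initial state, the AI recommends treatment $C$ or $E$. The values of $S_1$ are ordered by
$$\text{critical}\prec\text{severe}\prec\{\text{hypotensive},\ \text{hypoxic}\}\prec\text{stable},$$
with the two values in braces left incomparable. Under $E$, the state is uniform. Under $C$, it is critical with probability $\gamma\in(0,1)$ and stable otherwise.

The clinician then intervenes with probability $b(S_1)$, where $b(\text{critical})=0$. A critical patient survives exactly when the clinician intervenes. We observe $C$, a critical state, no intervention and death.

The clinician-specific effect of $E$ on survival is $\mathbb E[b(S_1^2)\mid\tau]$. The factual window is $(0,\gamma)$, and the free pair has window $(2/5,4/5)$. Let $\lambda$ be the length of their intersection. The length $\theta$ of its hypotensive part can be any number in
$$[\max(0,\lambda-1/5),\ \min(\lambda,1/5)].$$
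The effect is affine in $\theta$, with slope $(b(\text{hypotensive})-b(\text{hypoxic}))/\gamma$. It is therefore identifiable exactly when
$$\gamma\le 2/5,\qquad\text{or}\qquad\gamma\ge4/5,\qquad\text{or}\qquad b(\text{hypotensive})=b(\text{hypoxic}).$$

In the first two cases $S_1$ satisfies conditions (i) and (iii) of Corollary 4.3, respectively. In the third, the effect is identified even when the counterfactual state distribution is not. The theorem of TSMR covers none of the three.

## 8. Conclusion

We have given an exact, efficiently checkable criterion for identifying agent-specific effects from partial knowledge of the orderings.

**Future work.** We retain independent noises and impose no constraints linking mechanisms at different times. We also treat the probabilities as exact, and identification through an equality, as in the third case above, can be lost under perturbation. Hidden confounding and finite-sample inference are not addressed here.

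## A. List of Appendices

- Appendix B proves Lemma 4.2.
- Appendix C proves Theorem 4.1.
- Appendix D proves Corollary 4.3 and Proposition 4.4.
- Appendix E proves Theorem 5.1 and Corollary 5.2.
- Appendix F proves Propositions 6.1 and 6.2.

## B. Proof of Lemma 4.2

Fix a variable. A **schedule** for row $c$ is a step function $s_c:[0,1)\to D$, with finitely many half-open pieces, such that no $u_1<u_2$ satisfy $s_c(u_2)\prec_c s_c(u_1)$. If $c$ is known, each value $z$ must also occupy total length $p(z\mid c)$.

### B.1. Supporting Lemmas

**Lemma B.1.** *A response law is admissible if and only if it is the law of $(s_c(U))_c$ for some schedules $s_c$ and a uniform $U$.*

*Proof.* Schedules define an admissible mechanism. Conversely, take an admissible mechanism with law $\mu$. For each type $r$ with $\mu(r)>0$, choose a noise value $u_r$ producing it, within the probability-one set of Definition 3.1. Lay out intervals of lengths $\mu(r)$ in increasing order of $u_r$, and assign type $r$ to its interval. This gives the law $\mu$. A violation of the order in the new mechanism would be a violation at two of the points $u_r$. ∎

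**Lemma B.2.** *Let $c$ and $B$ be as in Definition 3.2.*

*(a) If the set of values of a schedule on an interval $I$ is exactly $B$, then the interior of $I$ lies in $W_c(B)$.*

*(b) Let $E_b\subseteq W_c(B)$, for $b\in B$, be disjoint finite unions of half-open intervals with $|E_b|\le p(b\mid c)$. Some schedule equals $b$ on each $E_b$. It remains a schedule if two equally long intervals carrying values of $B$ exchange their values.*

*Proof.* Since $B$ is an antichain, the sets $L$, $B$ and $H$ are disjoint. The set $L$ is closed downwards, and $H$ is closed upwards. Every remaining value is incomparable with all of $B$.

(a) A point with value in $L$ lies outside $I$ and precedes some point of $I$. Hence it lies to the left of $I$. The left endpoint of $I$ is therefore at least $p(L\mid c)$. The right endpoint is treated symmetrically.

(b) Place $L$ to the left of the window and $H$ to its right, each in the order of the linear extension. Between them, enlarge the sets $E_b$ disjointly to lengths $p(b\mid c)$. Fill the remaining space with the remaining values, again in the order of the linear extension. The closure properties exclude violations between the three regions. The values of $B$ are incomparable with every other value in the middle region, so their positions there are unrestricted. ∎

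**Lemma B.3.** *Any schedule of a known row can be transformed into its reference schedule by finitely many exchanges of adjacent blocks. Every intermediate function is a schedule. Each exchange rearranges a free pair within an interval whose interior lies in the window of that pair.*

*Proof.* If the blocks are not sorted by the linear extension, two adjacent blocks are inverted. Their values are incomparable, since both the schedule and the linear extension respect $\prec_c$. Exchange these blocks, keeping their lengths. No other pair of blocks changes its relative order. Thus we obtain a schedule with one inversion fewer. The last claim is Lemma B.2(a). ∎

Write $\nu\equiv\nu'$ if $\nu-\nu'$ lies in the span of the moves.

**Lemma B.4.** *Let $\{z,z'\}$ be a free pair of $c$, and put $\partial=\partial_c^{z,z'}$. If $r$ and $r'$ are feasible at levels $u$ and $v$ in $W_c(z,z')$, respectively, then $\partial\delta_r\equiv\partial\delta_{r'}$.*

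*Proof.* By (M1), it suffices to prove $\partial\delta_r\equiv\partial\delta_{q(u)}$. The measure $\partial\delta_r$ does not depend on $r(c)$. We change the other rows $c'$ to their values in $q(u)$ one at a time, preserving feasibility at $u$.

Suppose $c'$ is unknown, and we replace $w$ by $w'$. The old measure minus the new one is
$$\partial_{c'}^{w,w'}\delta_{r[c\mapsto z]}-\partial_{c'}^{w,w'}\delta_{r[c\mapsto z']}.$$
Both terms are (M0) moves, because $u\in W_c(z)\cap W_c(z')$.

Suppose $c'$ is known. By Lemma B.2(b), some schedule of $c'$ has value $r(c')$ at $u$. Sort it using Lemma B.3 and follow its value at $u$, which ends as $q(u)(c')$. Whenever this value changes from $w$ to $w'$, the pair is free and $u$ lies in the closure of its window. A level is never a window endpoint, so $u\in W_{c'}(w,w')$. Making the same change in $r$ thus preserves feasibility and alters $\partial\delta_r$ by an (M2) move. ∎

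### B.2. Differences of Admissible Laws Are Combinations of Moves

Represent an admissible law by schedules, and turn them into the reference schedules one row at a time. At any stage, let $r(u)$ be the current type at noise $u$. By Lemma B.2(a), apart from finitely many $u$, this type is feasible at $u$. It is then also feasible at the level of the cell containing $u$. All integrals below are finite sums.

Replacing the schedule $s$ of an unknown row $c$ by $s'$ changes the law by
$$\int_0^1\partial_c^{s'(u),s(u)}\delta_{r(u)}\,du.$$
This is a combination of (M0) moves.

For a known row, consider one exchange from Lemma B.3, of values $z,z'$ on an interval $I$. It changes the law by
$$\int_I\sigma(u)\,\partial_c^{z,z'}\delta_{r(u)}\,du,$$
where $\sigma$ is the new indicator of $z$ minus the old one. We have $\int_I\sigma=0$. By Lemma B.4, the measures $\partial_c^{z,z'}\delta_{r(u)}$ for almost all $u\in I$ are congruent to one another. The change is therefore congruent to zero.

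Hence every admissible law $\mu$ satisfies $\mu\equiv\mu^0$.

### B.3. Every Move Is Realized

Choose $\varepsilon>0$ such that $2\varepsilon$ is at most every positive probability $p(z\mid c)$ and at most half the length of every cell. For a level $u$, let
$$I_u=[u,u+\varepsilon),\qquad I'_u=[u+\varepsilon,u+2\varepsilon).$$
Both intervals lie in the cell of $u$. If $r$ is feasible at $u$, we can *hold* any row at its value in $r$ on $I_u\cup I'_u$. For a known row this uses Lemma B.2(b), and for an unknown row we use a constant.

**(M0).** Hold all rows other than $c$. After interchanging $z$ and $z'$ if necessary, which only changes the sign of the move, assume $z'\not\prec_c z$. Let row $c$ equal $z$ below a threshold and $z'$ from the threshold on. Compare the thresholds $u+\varepsilon$ and $u$.

**(M1).** Use reference schedules outside row $c$. By Lemma B.2(b), choose a schedule of $c$ with $z$ on $I_u$ and $z'$ on $I_v$. Compare it with the schedule in which these two intervals exchange their values.

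**(M2).** Hold all rows other than $c,c'$. By Lemma B.2(b), give row $c'$ the values $w,w'$ on $I_u,I'_u$, and give row $c$ the values $z,z'$ on these intervals. Compare this with the mechanism in which the two intervals exchange their values in row $c$ only.

In each case the two laws are admissible and differ by $\varepsilon$ times the move. Together with Section B.2, this proves Lemma 4.2. ∎

## C. Proof of Theorem 4.1

**Step 1: sparse moves suffice.** We show that the table $\Phi_Z$ of any move is a linear combination of tables of $k$-sparse moves. Only (M0) and (M2) need an argument.

Fix the level $u$ and the difference operators, and let $\Psi(r)$ be the table of the move built on $r$. For $T\subseteq C_Z$, let $r_T$ agree with $r$ on $T$ and with $q(u)$ elsewhere. Feasibility is checked row by row, so $r_T$ is feasible at $u$. Inclusion–exclusion gives
$$\Psi(r)=\sum_{T\subseteq C_Z}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\Psi(r_{T'}).$$

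For fixed $x$, each world evaluates the type in at most one row. Each entry of $\Psi(r)$ therefore depends on at most $k$ rows of $r$. If $|T|>k$, each entry ignores some row of $T$, and the inner sum vanishes. The remaining terms are tables of $k$-sparse moves.

**Step 2: multilinearity.** Admissibility constrains each mechanism separately, so the admissible tuples $(\mu_Z)_Z$ form a product set. A multilinear function is constant on a product of sets if and only if it is constant on the product of their affine hulls. This follows by extending one coordinate at a time.

By Lemma 4.2, Step 1 and (3), the query is thus identifiable if and only if
$$Q\Big(\big(\mu_Z^0+\textstyle\sum_m\theta_{Z,m}\,m\big)_Z\Big)$$
is constant in the real parameters $\theta_{Z,m}$, where $m$ ranges over the $k$-sparse moves of $Z$. This expression is a polynomial with constant term $Q(\mu^0)$. Its other coefficients are exactly the numbers $Q(\nu)$ in (b). Hence (a) and (b) are equivalent.

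Finally, the left side of (2) minus the right side is the sum of the squares of those coefficients. Hence (b) and (c) are equivalent. ∎

## D. Proofs of Corollary 4.3 and Proposition 4.4

*Proof of Corollary 4.3.* The event $\mathbf V=\tau$ says that the type of each variable lies in its set $E=\{r:r(c^*)=z^*\}$. Given $\tau$, the types are therefore independent, with laws $\mu_Z|_E/p(z^*\mid c^*)$. This gives the last claim. By Lemma 4.2, the conditional law for $Z$ is identifiable exactly when every move vanishes on $E$.

Suppose every free pair satisfies one of the conditions. Consider a move involving the pair $\{z,z'\}$ of row $c$.

- Under (i), every type in the move is feasible at a level in $W_c(z,z')$, and so lies outside $E$.
- Under (ii), every type in the move has value $z$ or $z'$ in row $c^*$, and so lies outside $E$.
- Under (iii), the move cannot have form (M2). If it has form (M1), then $q(u)$ and $q(v)$ agree outside $c$, so the move is zero.

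Conversely, suppose a pair violates all three conditions. Let $W$ be its window and $\partial$ its operator. If $c\ne c^*$, take a level $u\in W\cap W_{c^*}(z^*)$ and put $r=q(u)[c^*\mapsto z^*]$. If $c=c^*$, take any level $u\in W$ and put $r=q(u)$. In both cases $\partial\delta_r$ does not vanish on $E$.

Since (iii) fails, some row $c'\ne c$ has a value $w\ne r(c')$ whose window shares a level $v$ with $W$. Put $r'=q(v)[c'\mapsto w]$. The measures $\partial\delta_r$ and $\partial\delta_{r'}$ have disjoint supports, so their difference does not vanish on $E$. By Lemma B.4 this difference is a combination of moves. Hence some move does not vanish on $E$. ∎

*Proof of Proposition 4.4.* **Sufficiency.** Given $\tau$, the row $c$ at which $Y^3$ is evaluated depends only on the types of the variables in condition 1. These variables have no moves, so their response laws are unique.

A value comparable with all others has a window whose length equals its probability. By Lemma B.2(a), it fills that window in every schedule. Thus, for the factual row $c^*$ of $Y$,
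$$\mu_Y\{r:r(c)=y,\ r(c^*)=\tau(Y)\}=|W_c(y)\cap W_{c^*}(\tau(Y))|.$$
By independence of the types given $\tau$, these quantities determine (1).

**Necessity.** Let $Z$ violate condition 1, or let $Z=Y$ violate condition 2. Choose a directed path from $A_{i,t}$ through $Z$ to $Y$ whose last edge leaves an action $A_{j,t_Y-1}$ with $j\in\mathbf N$.

Give each variable $X$ on the path an *on* value different from $\tau(X)$. For $A_{i,t}$, use $a$. If $Z\ne Y$, use for $Z$ a member of an incomparable pair $B_1$. In that case also choose the on value of $Y$ so that exactly one of it and $\tau(Y)$ equals $y$.

Make $A_{i,t}$ and all variables off the path constant at their factual values. Each later path variable other than $Z$ is on if its predecessor is on, and takes its factual value otherwise.

Let $Z$ be uniform on $B_1$ when its predecessor is on. Otherwise let it be uniform on a two-element set $B_0\ni\tau(Z)$. If $Z=Y$, choose the two-element sets $B_0\ni\tau(Y)$ and $B_1\ni y$ so that at least one is an incomparable pair.

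Take two reference models whose linear extensions reverse an incomparable pair $B_\ell$ in its own group of rows, and agree in the other group. In either model, conditioning on $\tau$ confines the noise of $Z$ to one half of $[0,1)$. This determines the value of $Z$ when its predecessor is on, and the two models give opposite members of $B_1$. World 3 copies $A_{j,t_Y-1}$ from world 2. Hence $P(Y^3=y\mid\tau)$ is $0$ in one model and $1$ in the other.

Finally, mix every row with a small multiple of the uniform distribution, keeping the linear extensions. Reference laws are continuous in the probabilities, and $P(\tau)=1/2$ before mixing. The disagreement therefore persists for strictly positive data. ∎

## E. Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Squaring (3) and summing over any lists $\mathcal L_Z$ of signed measures gives
$$\sum_{\nu\in\prod_Z\mathcal L_Z}Q(\nu)^2=\sum_{x,x'}\prod_Z\ \sum_{\nu_Z\in\mathcal L_Z}\Phi_Z(\nu_Z)(x)\,\Phi_Z(\nu_Z)(x').\tag{4}$$
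Thus $\Lambda$ is the left side of (2), and correctness follows from Theorem 4.1.

**Running time.** We may assume $K\ge2$. Since $|C_Z||D_Z|\le K$, each variable has $O(K^2)$ windows and levels. At most $(K+1)^k$ types differ from a given $q(u)$ in at most $k$ rows. Hence $\mathcal B_Z$ has $K^{O(k)}$ members. Each move has at most four atoms, and $\mu_Z^0$ has $O(K^2)$ atoms. All tables can therefore be constructed in the stated time.

The right side of (4) is a sum of products on the given tree decomposition, with at most $K^{2k}$ joint values per bag. Variable elimination evaluates it with polynomially many arithmetic operations.

To bound bit lengths, clear the denominators of each factor. Every intermediate value is then a sum of at most $\prod_Z|D_Z|^{2k}$ products of at most $|\mathbf V|$ integers of polynomial length. It therefore has polynomial length.

For an MMDP, use the path of bags $\{S_s,A_{1,s},\dots,A_{n,s},S_{s+1}\}$. Then $K=|\mathcal S|^2|\mathcal A|$ and $k=3$.

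**Disagreeing models.** Let $\mathcal L_Z$ contain $\mu_Z^0$ and the two laws constructed in Section B.3 for each sparse move. Their schedules have polynomial size. The affine hull of $\mathcal L_Z$ contains $\mu_Z^0$ plus the span of the sparse moves. If $Q$ is not identifiable, Appendix C therefore shows that
$$\sum_{\nu\in\prod_Z\mathcal L_Z}(Q(\nu)-Q_0)^2>0.$$

We can compute this sum for any choice of sublists. Its quadratic term is (4), and its linear term is one evaluation of (3), by multilinearity. Replace the lists by singletons one at a time, each time choosing a member that keeps the sum positive. The result is an admissible SCM that disagrees with the reference model. ∎

*Proof of Corollary 5.2.* Deleting a cover relation from a strict partial order leaves a strict partial order. Delete cover relations one at a time for as long as some deletion preserves identifiability. This requires polynomially many calls to Algorithm 1. Deletions only enlarge the admissible class, so the identified value does not change.

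Any proper family of suborders of the result omits one of its cover relations, since a finite order is the transitive closure of its covers. Deleting that relation alone destroys identifiability. The smaller family therefore does not identify $Q$ either. ∎

## F. Proofs of Propositions 6.1 and 6.2

Both constructions use one agent, who is also the effect agent. The state $S_0$ is constant, $A_0$ is uniform on $\{0,1\}$, and $S_1=A_0$. We take $t=0$, $\tau(A_0)=0$ and $a=1$. Rows not specified below are given arbitrary deterministic values.

*Proof of Proposition 6.1.* A two-prover game consists of two disjoint finite question sets, a rational distribution on question pairs $(v,w)$, an answer set $\{1,\dots,m\}$, and a predicate of the two questions and two answers. Its value is the largest acceptance probability over assignments of answers to questions.

We use the following consequence of the PCP theorem and parallel repetition (Arora & Safra, 1998; Arora et al., 1998; Raz, 1998). For each $\varepsilon\in(0,1)$, there is an $m$ for which it is NP-hard to distinguish games of value $1$ from games of value at most $\varepsilon$.

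Given a game, continue the MMDP as follows.

- At time 1, the agent plays $\bot$ in state $0$ and a random question pair in state $1$. Action $\bot$ leads to $S_2=\bot$. Action $(v,w)$ leads to $v$ from state $1$ and to $w$ from state $0$.
- At time 2 there is one action, and $S_3=(S_2,\ell)$ with $\ell$ uniform on $\mathbb Z_{m+1}$.
- At time 3, the agent's action is a copy of the state. The outcome is *win* exactly when the action is $(v,\ell)$, the state is $(w,\ell')$, both labels are nonzero, and the predicate accepts.

Let $y$ be *win*, and let $\tau$ be the losing trajectory with $S_3=(\bot,0)$.

The type of $S_3$ assigns a label $\ell(x)$ to every question $x$ and to $\bot$. Given $\tau$, the pair $(v,w)$ drawn in world 2 has its original law, since the factual action at time 1 was deterministic. It is also independent of the labeling.

World 2 reaches $(v,\ell(v))$ and announces it. World 3 reaches $(w,\ell(w))$ and copies that announcement. Thus cf-ASE is an average of acceptance probabilities of labelings, and lies between zero and the value of the game.

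Conversely, take any labeling $\ell_0$ with values in $\mathbb Z_{m+1}$ and $\ell_0(\bot)=0$. The mechanism $\ell(x)=\ell_0(x)+U$, with $U$ uniform on $\mathbb Z_{m+1}$, matches the data. Conditioning on $\tau$ forces $U=0$. An optimal labeling therefore attains the value of the game, and the zero labeling attains zero. Mixtures of these two mechanisms attain everything between. The set of admissible effects is exactly $[0,\text{value}]$. ∎

*Proof of Proposition 6.2.* Two families of total orderings with different effects form a certificate of disagreement, which Theorem 5.1 checks in polynomial time. So the problem is in coNP.

For hardness we use PARTITION, which is NP-complete (Karp, 1972). Given positive integers $w_1,\dots,w_m$ with even sum $2B$, it asks whether some subset has sum $B$.

Let $A_1=S_1$. Give $Y=S_2$ the following probabilities, in units of $1/(2B+2)$, and let $\tau(Y)=z^*$.

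| | item $l$ | $z^*$ | $y$ | $o$ |
|---|---|---|---|---|
| $A_1=0$ | $w_l$ | $1$ | $1$ | $0$ |
| $A_1=1$ | $0$ | $B$ | $1$ | $B+1$ |

Divide $[0,1)$ into equal slots numbered $0,\dots,2B+1$. Under a total ordering, the effect is $1$ if the slot of $z^*$ in the first row equals the slot of $y$ in the second. Otherwise it is $0$.

Let $w\in[0,2B]$ be the total weight of the items preceding $z^*$.

- If $z^*$ precedes $y$, the first slot is $w$, and the second is $B$ or $2B+1$.
- If $y$ precedes $z^*$, the first slot is $w+1$, and the second is $0$ or $B+1$.

In both cases equality requires $w=B$. Conversely, given a subset of sum $B$, place it first, followed by $z^*$, $y$ and the remaining values. This gives effect $1$. Placing $z^*$ first always gives effect $0$. Hence the effect depends on the ordering exactly when the PARTITION instance has a solution. ∎
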